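# A randomized, highly parallel prediction-correction method for structured variational inequalities with an O(1/t²) rate in the Frobenius norm of the coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Liu proved an ergodic $O(1/t)$ rate for a parallel prediction-correction method for monotone variational inequalities with three linearly coupled blocks. We show that the order can be raised if each block solves many resolvent subproblems at once. For any number of blocks, given a horizon $t$ and bounds on the distance to a solution, we construct a randomized method that solves $O(t^9/\delta)$ subproblems per block and iteration. With probability at least $1-\delta$, it satisfies the $O(1/t)$ bound with the spectral norm of each coupling matrix replaced by the root mean square of its $\Theta(t^2)$ largest singular values. In terms of Frobenius norms this gives a dimension-free $O(1/t^2)$ rate, without strong monotonicity or Lipschitz continuity. With $P\ge Ct^{18}$ subproblems per block and iteration, we determine the best worst-case rate in terms of Schatten $q$-norms, $2\le q\le\infty$, up to absolute constants: it is $t^{-1}(t^2\ln P)^{-1/q}$. The gain concerns the number of iterations, not the total work.

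**Keywords:** structured variational inequalities, prediction-correction method, parallel complexity, convergence rate, lower bounds.

## 1. Introduction

For $i=1,\dots,p$, let $X_i\subseteq R^{n_i}$ be nonempty, closed and convex, let $f_i:X_i\to R^{n_i}$ be continuous and monotone, and let $A_i\in R^{m\times n_i}$. Write
$$x=(x_1,\dots,x_p)\in R^n,\quad X=\prod_iX_i,\quad f(x)=(f_i(x_i))_i,\quad A=(A_1,\dots,A_p).$$
We study the variational inequality for $f$ on $\{x\in X:Ax=b\}$ in its multiplier form VI$(W,Q)$: find $w^*\in W=X\times R^m$ with
$$(w-w^*)^TQ(w^*)\ge0\quad\forall w\in W,\qquad w=\begin{pmatrix}x\\ \lambda\end{pmatrix},\quad Q(w)=\begin{pmatrix}f(x)-A^T\lambda\\ Ax-b\end{pmatrix}.\tag{1}$$

For $p=3$, Sun and Liu [16] modified the parallel splitting of He [9] so that only resolvents are needed. From $(x,\lambda)$ they compute $\tilde x_i\in X_i$ and $\tilde\lambda$ by
$$(x_i'-\tilde x_i)^T\{f_i(\tilde x_i)-A_i^T\lambda+(\tilde x_i-x_i)/\tau_i\}\ge0\quad\forall x_i'\in X_i,\qquad\tilde\lambda=\lambda-\beta(A\tilde x-b),\tag{2}$$
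and then correct along a descent direction. Their Theorem 4 bounds the gap of an average of $t$ predictors by $O(1/t)$. If the test set has radius $D_i$ in block $i$ and $D_0$ in the multiplier, the bound with tuned parameters is of order
$$\frac{D_0}{t}\sum_iD_i\|A_i\|.\tag{3}$$

Later work strengthened the error measure but kept the worst-case order. Halpern's iteration [12] and the fast Krasnosel'skii-Mann iteration [3] lead to non-ergodic $O(1/t)$ and asymptotic $o(1/t)$ residuals for splitting methods [15], and to exact minimax bounds within a class of acceleration schemes [7]. The order $1/t$ is optimal for first-order methods in terms of the spectral norm [14]. For matrix games, Karmarkar, O'Carroll and Sidford [11] reached $t^{-3/2}$, up to logarithms, by exploiting the Frobenius norm of a rescaled matrix. For (1), no deterministic method with one subproblem per block and iteration can beat $t^{-3/2}$ in terms of Frobenius norms (Theorem 3 below).

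In this paper we allow each iteration to solve (2) at polynomially many points simultaneously, as in Nemirovski's model of parallel optimization [13]. Suppose that the radii are known and the test set contains a solution. Let $s_1(B)\ge s_2(B)\ge\cdots$ be the singular values of a matrix $B$, continued by zeros. With probability at least $1-\delta$, our method stops within $34N$ iterations, each with $O(N^9/\delta)$ subproblems per block, and its gap is at most
$$\frac{30D_0}{N}\sum_iD_i\Big(\frac1{N^2}\sum_{l\le N^2}s_l(A_i)^2\Big)^{1/2}\ \le\ \frac{30D_0}{N^2}\sum_iD_i\|A_i\|_F.\tag{4}$$
Up to an absolute constant, the left side never exceeds (3) with $t=34N$. We also prove lower bounds for all randomized methods. When sufficiently many subproblems are allowed, the bounds match in every Schatten class with $q\ge2$.

Several ingredients come from earlier work.

- The predictor and the descent direction are adapted from [16].
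- Gaussian smoothing [8], steps confined to small balls [4,5] and reweighted samples [6] were developed for convex minimization. They give dimension-dependent bounds on parallel rounds in [4,6], which are the closest predecessors of our method.
- Anchored iterates can be predicted by extrapolation. This underlies recent higher-order methods for monotone problems [10,19,20], and Lemma 4 is an estimate of that kind.
- Our hard problem uses a chain split between two blocks, as in [17,18]. Its purpose parallels the shielding construction of [4], and we hide the chain with the square-root lasso [2].

What we add is to smooth the predictor in only the leading directions of the multiplier. The smoothing error is then quadratic in the radius and is governed by singular values instead of the dimension. We also treat the radius as an extra coordinate of a monotone mapping, which avoids logarithmic losses.

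Section 2 fixes the assumptions and a normalization. Section 3 describes the method and bounds its number of iterations. Section 4 proves the rate, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

**Assumption**

(A1) Each $f_i$ is continuous and monotone on $X_i$, and $A_i\neq0$.

(A2) We are given $w^0\in W$ and $D_0,\dots,D_p>0$ such that
$$\mathcal D=\{w\in W:\ \|\lambda-\lambda^0\|\le D_0,\ \|x_i-x_i^0\|\le D_i\ \ (1\le i\le p)\}$$
contains a solution $w^*$ of (1).

(A3) The resolvents can be evaluated: for any $y$ and $\tau>0$ we can find the point $\tilde x_i\in X_i$ with $(x_i-\tilde x_i)^T\{\tau f_i(\tilde x_i)+\tilde x_i-y\}\ge0$ for all $x_i\in X_i$.

The resolvent $y\mapsto\tilde x_i$ is monotone and nonexpansive. As in [16], the accuracy of $\tilde w\in W$ is measured by
$$\mathrm{Gap}(\tilde w)=\sup_{w\in\mathcal D}(\tilde w-w)^TQ(w).$$

A *method of width $P$* knows all data except the $f_i$. In each iteration it chooses at most $P$ pairs $(y,\tau)$ for each block and then receives the resolvent values. It may randomize and perform any other computation, and it finally returns a point of $W$.

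Let $\|B\|_q$ be the $\ell_q$ norm of the singular values of $B$. Thus $\|B\|_2=\|B\|_F$, and $\|B\|_\infty=\|B\|$ is the spectral norm. Put
$$\|B\|_{(k)}=\Big(\sum_{l\le k}s_l(B)^2\Big)^{1/2},\qquad\Gamma_k=D_0\sum_iD_i\|A_i\|_{(k)},\qquad G_q=D_0\sum_iD_i\|A_i\|_q.$$
Hölder's inequality gives
$$\Gamma_k\le k^{1/2-1/q}G_q\qquad(2\le q\le\infty).\tag{5}$$

**Normalization.** Fix an integer $k\ge1$ and define $\mu_i>0$ by $\mu_i^2=\Gamma_kD_i/(D_0\|A_i\|_{(k)})$. Substitute $x_i=x_i^0+\mu_ix_i'$ and $\lambda=\lambda^0+D_0\lambda'$, and set
$$f_i'(x_i')=\frac{\mu_i}{\Gamma_k}\big(f_i(x_i)-A_i^T\lambda^0\big),\qquad A_i'=\frac{\mu_iD_0}{\Gamma_k}A_i,\qquad b'=\frac{D_0}{\Gamma_k}(b-Ax^0).$$
The new problem has the form (1), and its gap is the old gap divided by $\Gamma_k$. Each new resolvent costs one old resolvent. Moreover,
$$\sum_iD_i^2/\mu_i^2=1,\qquad\sum_i\|A_i'\|_{(k)}^2=1.$$
The sum of the $k$ largest eigenvalues is subadditive on positive semidefinite matrices, and $A'A'^T=\sum_iA_i'A_i'^T$. Hence $\|A'\|_{(k)}\le1$. We drop the primes and assume in the analysis that
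$$w^0=0,\qquad\|w\|^2\le2\ \text{ on }\mathcal D,\qquad\|A\|_{(k)}\le1.$$

Let $\tau=\sqrt k$. Let $L\subseteq R^m$ be spanned by orthonormal eigenvectors of $AA^T$ for its $\min\{k,m\}$ largest eigenvalues, and let $\Lambda$ be the orthogonal projector of $R^m$ onto $L^\perp$. We identify $L$ with $E=\{0\}\times L\subseteq R^{n+m}$, and write $\Pi_E,\Pi_\perp$ for the projectors onto $E,E^\perp$. Let $\xi$ be a standard Gaussian vector in $E$. Since $s_{k+1}(A)\le1/\sqrt k$,
$$\|A\|\le1,\qquad\|\tau\Lambda A\|\le1,\qquad\mathbb E\|A^T\xi\|^2\le1,\qquad\mathbb E\|A^T\xi\|^4\le3.\tag{6}$$

## 3. Algorithm and finite termination

For $u=(y,\lambda)\in R^{n+m}$, define the predictor $\tilde w(u)=(\tilde x,\tilde\lambda)\in W$ by
$$(x_i-\tilde x_i)^T\{f_i(\tilde x_i)-A_i^T\lambda+(\tilde x_i-y_i)/\tau\}\ge0\quad\forall x_i\in X_i,\qquad\tilde\lambda=\lambda-\tau\Lambda(A\tilde x-b).\tag{7}$$
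It costs one resolvent per block. The associated direction is
$$d(u)=\big((y-\tilde x)/\tau+A^T(\lambda-\tilde\lambda),\ A\tilde x-b\big).$$

**The sampled parallel prediction-correction method (SPPCM)**

**Step 0. (Initialization)** Choose integers $N\ge1$ and $k\ge N^2$, choose $\delta\in(0,1)$, and normalize the problem. Set $a_0=S_0=0$ and, for $1\le j\le N$,
$$a_j=\frac{\tau j(j+1)}{4N^2},\quad S_j=\sum_{l\le j}a_l,\quad\theta_j=\frac{a_j}{S_j}=\frac3{j+2},\quad\rho_j=\frac{\theta_j}{\sqrt N},\quad r_j=\frac{\theta_j\sqrt N}{\tau}.$$
Set
$$\sigma=\frac\tau N,\qquad\varepsilon=\frac{e^{-\sigma^2/2}}{100k^2},\qquad M=\Big\lceil\frac{102N}{\delta\varepsilon^2}\Big\rceil.$$
Start with $j=1$ and $u=c_1=u_0=\hat z_0=0$.

**Step 1. (Prediction)** Draw fresh independent copies $\xi^1,\dots,\xi^M$ of $\xi$, and put $\xi^0=0$. Compute simultaneously
$$\tilde w^l=\tilde w(u+r_j\xi^l),\qquad d^l=d(u+r_j\xi^l)\qquad(0\le l\le M).$$
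Let $\hat d=\frac1M\sum_{l=1}^Md^l$.

**Step 2. (Correction)** Write $\varphi_j(v,g)=v-c_j+\theta_j\Pi_E(\hat z_{j-1}+S_jg)$.

*Serious step.* If $\|\varphi_j(u,\hat d)\|\le\rho_j/4$, set $u_j=u$ and $\hat z_j=-S_j\hat d$, and go to Step 3.

*Null step.* Otherwise let $\mathcal B=\{v\in u+E:\|v-u\|\le\rho_j\}$ and $v^1=u$. For $l=1,\dots,M$, put $h^l=(v^l-u)/r_j$ and
$$g^l=d^0+e^{(h^l)^T\xi^l-\|h^l\|^2/2}(d^l-d^0),\qquad v^{l+1}=\mathrm{Proj}_{\mathcal B}\Big(v^l-\frac{\varphi_j(v^l,g^l)}{l+1}\Big).\tag{8}$$
Set $u=v^{M+1}$ and return to Step 1.

**Step 3. (Termination or extrapolation)** If $j=N$, return $\hat w=\frac1M\sum_{l=1}^M\tilde w^l$. Otherwise set
$$u=c_{j+1}=(1-\theta_{j+1})u_j+\theta_{j+1}\hat z_j,$$
increase $j$ by one and return to Step 1.

**Remark 1.** An iteration is one execution of Step 1 with its correction, so the width is $M+1$. The loop (8), which uses the estimator of [6], is sequential but evaluates no resolvent. The iterations with a given $j$ form *stage $j$*, during which $u\in c_j+E$.

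**Remark 2.** We shall use the following consequences of Step 0:
$$a_j\le\tau/2,\quad S_jr_j=r_1a_j,\quad r_j\le1,\quad\rho_j/r_j=\sigma\ge1,\quad S_N\ge\max\{\tau/2,\ \tau N/12\},\quad\tau S_Nr_N^2\le1.\tag{9}$$

The first lemma collects the properties of the predictor.

**Lemma 1.** For all $u,u'\in R^{n+m}$, $w\in W$ and $h\in E$,
$$(\tilde w(u)-w)^TQ(w)\le(u-w)^Td(u)-\tfrac\tau2\|\Pi_\perp d(u)\|^2,\tag{10}$$
$$(u-u')^T(d(u)-d(u'))\ge\tfrac\tau2\|\Pi_\perp(d(u)-d(u'))\|^2,\tag{11}$$
$$\|d(u+h)-d(u)\|\le2\tau\|A^Th\|,\qquad0\le h^T(d(u+h)-d(u))\le\tau\|A^Th\|^2.\tag{12}$$

**Proof.** By (7), $(w-\tilde w(u))^T\{Q(\tilde w(u))-d(u)\}\ge0$ for all $w\in W$. Since $Q$ is monotone,
$$(\tilde w(u)-w)^TQ(w)\le(\tilde w(u)-w)^Td(u),\qquad(\tilde w(u)-\tilde w(u'))^T(d(u)-d(u'))\ge0.\tag{13}$$
Let $B=\tau\Lambda A$, and write $u-\tilde w(u)=(a,c)$. This vector lies in $E^\perp$, and $\tau\Pi_\perp d(u)=(a+B^Tc,c)$. By (6),
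$$2\tau(u-\tilde w(u))^Td(u)-\tau^2\|\Pi_\perp d(u)\|^2=\|a\|^2+\|c\|^2-\|B^Tc\|^2\ge0.$$
The same computation applies to the differences between $u$ and $u'$. Together with (13), these two inequalities give (10) and (11).

When $u$ is replaced by $u+h$, the argument of the resolvent changes by $\tau A^Th$. The change $\Delta$ of $\tilde x$ therefore satisfies $\|\Delta\|\le\tau\|A^Th\|$ and $(A^Th)^T\Delta\ge0$. The change of $d$ is $((B^TB-I)\Delta/\tau,\ A\Delta)$. Now (12) follows from (6) and $\tau\ge1$. ∎

For $r>0$, define the smoothed quantities
$$\bar d(u,r)=\mathbb E\,d(u+r\xi),\qquad\psi(u,r)=\mathbb E\,\xi^Td(u+r\xi),\qquad\omega(u,r)=u-\tfrac\tau2\Pi_\perp\bar d(u,r).$$

**Lemma 2.** Let $\bar d,\psi,\omega$ be the values at $(u,r)$, and $\bar d',\psi',\omega'$ those at $(u',r')$. Then $0\le\psi\le\tau r$, and
$$(\omega-\omega')^T(\bar d-\bar d')+(r-r')(\psi-\psi')\ge0,\tag{14}$$
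$$(\omega-w^*)^T\bar d+r\psi\ge0.\tag{15}$$

**Proof.** The bounds on $\psi$ follow from (12), (6) and $\mathbb E\xi=0$. For (14), apply (11) to $u+r\xi$ and $u'+r'\xi$ with the same $\xi$. Take expectations and use Jensen's inequality on the squared norm. For (15), treat (10) at $u+r\xi$ in the same way, with $w=w^*$. Its left side is nonnegative by (1). ∎

Stage $j$ approximates the zero of
$$\Phi_j:c_j+E\to E,\qquad\Phi_j(v)=\varphi_j(v,\bar d(v,r_j)).$$
By (12), $\Phi_j$ is strongly monotone with modulus $1$ and Lipschitz continuous with constant $1+2\tau a_j\le2k$. It thus has a unique zero $u_j^\sharp$. For the ball $\mathcal B$ of an iteration, let $v_{\mathcal B}\in\mathcal B$ be the unique point with
$$(v-v_{\mathcal B})^T\Phi_j(v_{\mathcal B})\ge0\qquad\forall v\in\mathcal B.$$

For the analysis, define $v^{M+1}$ by (8) in every iteration, and put $\hat\psi=\frac1M\sum_{l=1}^M(\xi^l)^Td^l$. With $\bar d$ and $\psi$ evaluated at $(u,r_j)$, call the iteration *good* if
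$$S_j\|\hat d-\bar d\|\le\frac1{100\sqrt N},\qquad|\hat\psi-\psi|\le\varepsilon(\|\bar d\|+4\tau r_j),\qquad\|v^{M+1}-v_{\mathcal B}\|\le\frac{\rho_j}{25k}.\tag{16}$$

**Lemma 3.** Conditionally on the past, each iteration is good with probability at least $1-\delta/(34N)$.

**Proof.** It suffices to show that each inequality in (16) fails with probability at most $1/(\varepsilon^2M)$. In each case we apply Markov's inequality to the squared error.

By (12) and (6), $\mathbb E\|d^1-d^0\|^2\le4\tau^2r_j^2$. Hence $\mathbb E\|\hat d-\bar d\|^2\le4\tau^2r_j^2/M$. This settles the first inequality, because (9) gives
$$2\varepsilon\tau r_jS_j\le\varepsilon\sqrt{kN}\le\frac1{100\sqrt N}.$$

Next, $\|d^0\|\le\|\bar d\|+2\tau r_j$ and $|(\xi^1)^T(d^1-d^0)|\le\tau r_j\|A^T\xi^1\|^2$. By (6), the $L^2$ norm of $(\xi^1)^Td^1$ is at most $\|\bar d\|+(2+\sqrt3)\tau r_j$. This settles the second inequality.

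For the third, let $\pi_h(\xi)=e^{h^T\xi-\|h\|^2/2}$. This is the density of the law of $\xi+h$ relative to that of $\xi$, and $\pi_h^2=e^{\|h\|^2}\pi_{2h}$. The point $v^l$ depends only on $\xi^1,\dots,\xi^{l-1}$. Given these vectors, $\varphi_j(v^l,g^l)$ therefore has mean $\Phi_j(v^l)$. Since $\|h^l\|\le\sigma$, its variance is at most
$$a_j^2e^{\sigma^2}\,\mathbb E_\xi\|d(u+r_j(\xi+2h^l))-d^0\|^2\le4a_j^2e^{\sigma^2}\tau^2r_j^2(1+4\sigma^2)\le5e^{\sigma^2}k^2\rho_j^2.$$
Also $\|\Phi_j(v^l)-\Phi_j(v_{\mathcal B})\|\le4k\rho_j$. Using $\sigma\ge1$, we obtain
$$\mathbb E\|\varphi_j(v^l,g^l)-\Phi_j(v_{\mathcal B})\|^2\le V^2,\qquad V=4e^{\sigma^2/2}k\rho_j.$$

We have $v_{\mathcal B}=\mathrm{Proj}_{\mathcal B}(v_{\mathcal B}-\Phi_j(v_{\mathcal B})/(l+1))$. Put $b_l=\mathbb E\|v^l-v_{\mathcal B}\|^2$. Nonexpansiveness of the projection and strong monotonicity give
$$b_{l+1}\le\Big(1-\frac2{l+1}\Big)b_l+\frac{V^2}{(l+1)^2}.$$
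As $b_1\le\rho_j^2\le V^2$, induction yields $b_l\le V^2/l$. Since $\varepsilon V=\rho_j/(25k)$, the third claim follows. ∎

The next estimate controls both the accuracy and the total number of null steps. Write $d_j,\psi_j,\omega_j$ for the values of $\bar d,\psi,\omega$ at $(u_j,r_j)$, and put
$$z_0=0,\qquad z_j=-S_jd_j,\qquad\Delta_j=z_j-z_{j-1}.$$

**Lemma 4.** Let $1\le J\le N$. Suppose that, for $1\le j\le J$,
$$u_j\in c_j+E,\qquad\|\Phi_j(u_j)\|\le\rho_j/3,\qquad\|\hat z_{j-1}-z_{j-1}\|\le\frac1{100\sqrt N}.\tag{17}$$
Then, for every $w\in\mathcal D$,
$$S_J\{(\omega_J-w)^Td_J+r_J\psi_J\}+\frac12\|z_J-w\|^2+\frac14\sum_{j=1}^J\|\Delta_j\|^2\le\frac94.\tag{18}$$
Moreover,
$$\|z_J\|\le4,\qquad\|u_J-w\|\le8,\qquad\sum_{j=1}^J\frac{\|c_j-u_j^\sharp\|^2}{\rho_j^2}\le16N.\tag{19}$$

**Proof.** Put $e_j=\Pi_\perp(\hat z_{j-1}-z_{j-1})+\Phi_j(u_j)/\theta_j$. By (17), $\|e_j\|\le1/(2\sqrt N)$. The definitions of $c_j$ and $\Phi_j$ give
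$$u_j=(1-\theta_j)u_{j-1}+\theta_j(\Pi_\perp z_{j-1}+\Pi_Ez_j+e_j).\tag{20}$$
Terms multiplied by $S_0$ are read as zero below. Since $S_j\omega_j=S_ju_j+\frac\tau2\Pi_\perp z_j$,
$$\zeta_j:=\frac{S_j\omega_j-S_{j-1}\omega_{j-1}}{a_j}=z_{j-1}+\Pi_E\Delta_j+\frac\tau{2a_j}\Pi_\perp\Delta_j+e_j.$$
By (9), we also have $(S_jr_j-S_{j-1}r_{j-1})/a_j=2r_1/(j+1)$.

For any vectors $y_j$ and $g_j$, expanding and using $a_j=S_j-S_{j-1}$ gives
$$\begin{aligned}&\frac{(S_jg_j-S_{j-1}g_{j-1})^T(S_jy_j-S_{j-1}y_{j-1})}{a_j}\\&\qquad=S_jg_j^Ty_j-S_{j-1}g_{j-1}^Ty_{j-1}+\frac{S_jS_{j-1}}{a_j}(g_j-g_{j-1})^T(y_j-y_{j-1}).\end{aligned}$$
Take $y_j=(\omega_j,r_j)$ and $g_j=(d_j,\psi_j)$. The last term is nonnegative by (14), so summation yields
$$S_J(\omega_J^Td_J+r_J\psi_J)\le-\sum_{j=1}^J\Delta_j^T\zeta_j+\sum_{j=1}^J\frac{2r_1}{j+1}(S_j\psi_j-S_{j-1}\psi_{j-1}).\tag{21}$$

Because $\tau/(2a_j)\ge1$,
$$-\Delta_j^T\zeta_j\le-\Delta_j^Tz_{j-1}-\|\Delta_j\|^2-\Delta_j^Te_j\le\frac{\|z_{j-1}\|^2-\|z_j\|^2}2-\frac{\|\Delta_j\|^2}4+\|e_j\|^2.$$
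Lemma 2 and (9) give $r_1S_j\psi_j\le\tau r_1^2a_j=j(j+1)/(4N)$. After summation by parts, the last sum in (21) is
$$\frac{2r_1S_J\psi_J}{J+1}+\sum_{j=1}^{J-1}\frac{2r_1S_j\psi_j}{(j+1)(j+2)}\le\frac J{2N}+\frac{J-1}{2N}\le1.$$
The right side of (21) is thus at most $\frac54-\frac12\|z_J\|^2-\frac14\sum_j\|\Delta_j\|^2$. Add $-S_Jd_J^Tw=z_J^Tw$ to both sides and use $\|w\|^2\le2$. This proves (18).

Now take $w=w^*$ and use (15). We get $\sum_j\|\Delta_j\|^2\le9$ and $\|z_J\|\le\sqrt2+\sqrt{9/2}\le4$. The latter bound also holds for all smaller indices. By (20) and $\theta_1=1$, we have $\|u_J\|\le\sqrt{32}+\frac12$, so $\|u_J-w\|\le8$ on $\mathcal D$.

Finally, strong monotonicity gives $\|u_j-u_j^\sharp\|\le\rho_j/3$, and
$$u_j-c_j=\theta_j\Pi_E(z_j-\hat z_{j-1})+\Phi_j(u_j).$$
Hence $\|c_j-u_j^\sharp\|/\rho_j\le\sqrt N\|\Delta_j\|+1$. By Minkowski's inequality, the sum of the squares is at most $(3\sqrt N+\sqrt N)^2=16N$. ∎

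**Theorem 1.** Under (A1)–(A3), the following holds with probability at least $1-\delta$: the SPPCM stops within $34N$ iterations, all its iterations are good, and (17) holds for $1\le j\le N$.

**Proof.** By Lemma 3, with probability at least $1-\delta$ every executed iteration among the first $34N$ is good. We work on this event. In a good iteration,
$$\|\varphi_j(u,\hat d)-\Phi_j(u)\|\le\rho_j/100.\tag{22}$$
So every completed stage has $\|\Phi_j(u_j)\|\le\rho_j/3$ and $\|\hat z_j-z_j\|\le1/(100\sqrt N)$.

Suppose that the method has not stopped after $34N$ iterations, and let $J\le N$ be the first unfinished stage. For the purpose of this argument, set $u_J=u_J^\sharp$. Then (17) holds up to $J$, and (19) applies. In particular, $\|c_j-u_j^\sharp\|\le4\sqrt N\rho_j$ for $j\le J$.

There are two kinds of null steps in stage $j$.

(i) If $\Phi_j(v_{\mathcal B})=0$, then $\|\Phi_j(v^{M+1})\|\le2\rho_j/25$ by (16). By (22), the next iteration is serious. A stage thus contains at most one such step, and it follows all the other null steps.

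(ii) Otherwise $\|v_{\mathcal B}-u\|=\rho_j$, and $\Phi_j(v_{\mathcal B})$ is a positive multiple of $u-v_{\mathcal B}$. Monotonicity gives $(v_{\mathcal B}-u_j^\sharp)^T(u-v_{\mathcal B})\ge0$, whence
$$\|v_{\mathcal B}-u_j^\sharp\|^2\le\|u-u_j^\sharp\|^2-\rho_j^2.$$
If $\|u-u_j^\sharp\|\le4\sqrt N\rho_j$, then (16) and $k\ge N^2$ imply
$$\|v^{M+1}-u_j^\sharp\|^2\le\|u-u_j^\sharp\|^2-\rho_j^2\Big(1-\frac8{25}-\frac1{625}\Big)\le\|u-u_j^\sharp\|^2-\frac{\rho_j^2}2.$$
The distance bound holds at $u=c_j$ and is therefore preserved. So stage $j$ has at most $2\|c_j-u_j^\sharp\|^2/\rho_j^2$ steps of this kind.

By (19), there are at most $32N$ steps of kind (ii) in total. There are at most $J$ steps of kind (i) and exactly $J-1$ serious steps. The sum is less than $34N$, a contradiction. ∎

## 4. Convergence rate of the SPPCM

We can now prove the main result. It is stated for the original, unnormalized problem.

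**Theorem 2.** Assume (A1)–(A3). Let $N\ge1$ and $k\ge N^2$ be integers, and let $\delta\in(0,1)$. The SPPCM has width $O(Nk^4e^{k/N^2}/\delta)$, with an absolute constant. With probability at least $1-\delta$, it stops within $34N$ iterations and returns $\hat w\in W$ with
$$\mathrm{Gap}(\hat w)\le\frac{30\,\Gamma_k}{N\sqrt k}\le\frac{30\,G_q}{Nk^{1/q}}\qquad\text{for all }2\le q\le\infty.\tag{23}$$
In particular, for $k=N^2$ the width is $O(N^9/\delta)$ and (4) holds.

**Proof.** The width is $M+1$. For the rate, we work in the normalized problem, on the event of Theorem 1. Convexity gives $\hat w\in W$. Fix $w\in\mathcal D$ and average (10) over the samples of the last iteration. By Jensen's inequality,
$$S_N(\hat w-w)^TQ(w)\le S_N\Big\{(u_N-w)^T\hat d+r_N\hat\psi-\frac\tau2\|\Pi_\perp\hat d\|^2\Big\}.$$
If $\hat d,\hat\psi$ are replaced by $d_N,\psi_N$, the right side becomes $S_N\{(\omega_N-w)^Td_N+r_N\psi_N\}$, which is at most $9/4$ by (18). By (9), (16) and (19), the three replacement errors satisfy
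$$S_N(u_N-w)^T(\hat d-d_N)\le0.08,$$
$$S_Nr_N(\hat\psi-\psi_N)\le\varepsilon\big(r_N\|z_N\|+4\tau S_Nr_N^2\big)\le0.08,$$
$$\frac{\tau S_N}2\big(\|\Pi_\perp d_N\|^2-\|\Pi_\perp\hat d\|^2\big)\le\frac\tau{S_N}\|z_N\|\cdot S_N\|\hat d-d_N\|\le0.08.$$
Hence
$$(\hat w-w)^TQ(w)\le\frac5{2S_N}\le\frac{30}{\tau N}.$$
Undoing the normalization multiplies the bound by $\Gamma_k$. The second inequality in (23) follows from (5). ∎

**Remark 3.** The analysis uses $L$ only through (6). For the Frobenius bound one may normalize with $\|A_i\|_F$ in place of $\|A_i\|_{(k)}$ and take $L=R^m$. Then (6) still holds, so the $O(1/t^2)$ rate requires no singular vectors.

## 5. Optimality of the rate

The auxiliary notation of Sections 3 and 4 is not used in the next lemma and theorem. The lemma provides a mapping that reads coordinates along hidden directions and ignores small correlations with them.

**Lemma 5.** Let $U$ have at most $K$ orthonormal columns, and let $0\le\kappa\le1/(2K)$. For each $z$ there is exactly one vector $a=a^U(z)$ with
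$$U^T(z-Ua)\in\kappa\|z-Ua\|\,\partial\|a\|_1,\tag{24}$$
where $\|\cdot\|_1$ is the $\ell_1$ norm. Furthermore, $a^U(Ua)=a$ for every $a$, and
$$(1-\kappa^2K)\|a^U(z)-a^U(z')\|^2\le\|z-z'\|^2.$$

**Proof.** A minimizer of the coercive convex function $\|z-Ua\|+\kappa\|a\|_1$ satisfies (24). This is the optimality condition if $z\ne Ua$, and it is trivial otherwise.

Let $a,a'$ satisfy (24) for $z,z'$, with residuals $g=z-Ua$, $g'=z'-Ua'$ and subgradients $\pi,\pi'$. Since $(a-a')^T(\pi-\pi')\ge0$ and $\|\pi\|\le\sqrt K$,
$$(a-a')^TU^T(g-g')\ge\kappa(\|g\|-\|g'\|)(a-a')^T\pi\ge-\kappa\sqrt K\|g-g'\|\|a-a'\|.$$
Therefore
$$\|z-z'\|^2\ge\|a-a'\|^2-2\kappa\sqrt K\|g-g'\|\|a-a'\|+\|g-g'\|^2\ge(1-\kappa^2K)\|a-a'\|^2.$$
This proves the Lipschitz bound and uniqueness. Finally, $a$ itself satisfies (24) when $z=Ua$. ∎

**Theorem 3.** Let $B\in R^{m\times n_1}$ be nonzero. Consider three blocks with
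$$A=(B,-B,B),\quad b=0,\quad X_1=X_2=R^{n_1},\quad X_3=\{0\},\quad w^0=0,\quad D_0=\dots=D_3=1.$$
For every method of width $P\ge1$ with $t\ge1$ iterations, there are monotone Lipschitz mappings $f_i$ satisfying (A2) such that, with probability at least $1/3$, the output $\tilde w$ satisfies
$$\mathrm{Gap}(\tilde w)\ge\frac{s_\nu(B)}{e(t+3)},\qquad\nu=\big\lceil9(t+3)^2\ln(24Pt(t+3))\big\rceil.$$
For a deterministic method, the bound holds with $\nu=2Pt+t+4$.

**Proof.** We may assume $s=s_\nu(B)>0$. Let $V$ be the span of $\nu$ leading right singular vectors of $B$. Let $K\in\{t+2,t+3\}$ be even. We choose later $\kappa\in[0,1/(2K)]$ and orthonormal vectors $u_1,\dots,u_K\in V$, the columns of $U$.

*The mappings.* Put $\gamma=\sqrt{1-1/K}$ and $\alpha_l=2\gamma^{l-1}/\sqrt K$, and define
$$T_1(z)=\gamma\sum_{l<K,\ l\text{ odd}}a^U_l(z)u_{l+1},\qquad T_2(z)=\alpha_1u_1+\gamma\sum_{l<K,\ l\text{ even}}a_l^U(z)u_{l+1}.$$
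Both are strict contractions by Lemma 5, so each $I+T_i$ is a bijection with a Lipschitz inverse. Set $f_3=0$ and
$$f_i\Big(\frac{z+T_i(z)}2\Big)=s\,\frac{z-T_i(z)}2\qquad(i=1,2).$$
These mappings are Lipschitz, and they are monotone because the $T_i$ are nonexpansive. The resolvent of $f_i$ at $(y,\tau)$ equals $(z+T_i(z))/2$, where $z$ is the unique solution of
$$(1+\tau s)z+(1-\tau s)T_i(z)=2y.\tag{25}$$

*A solution and a test point.* Let $z_1=\sum_{l\text{ odd}}\alpha_lu_l$ and $z_2=\sum_{l\text{ even}}\alpha_lu_l$. Then $T_1(z_1)=z_2$, $T_2(z_2)=z_1$ and $\|z_1\pm z_2\|\le2$. Put $\bar x=(z_1+z_2)/2$. Since $z_1-z_2\in V$, there is $\lambda^*$ with $\|\lambda^*\|\le1$ and
$$B^T\lambda^*=s(z_1-z_2)/2=f_1(\bar x)=-f_2(\bar x).$$
Thus $(\bar x,\bar x,0,\lambda^*)\in\mathcal D$ solves (1).

We also have $T_2(z_2-\alpha_Ku_K)=z_1$. The point $w'=(\bar x,\ \bar x-\alpha_Ku_K/2,\ 0,\ \lambda^*)$ lies in $\mathcal D$, and
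$$Q(w')=\big(0,\ -s\alpha_Ku_K/2,\ -B^T\lambda^*,\ \alpha_KBu_K/2\big).$$
For every $\tilde w\in W$, it follows that
$$(\tilde w-w')^TQ(w')=\frac{s\alpha_K^2}4+\frac{\alpha_K}2u_K^T(B^T\tilde\lambda-s\tilde x_2).\tag{26}$$
The first term equals $s(1-1/K)^{K-1}/K$, which is at least $s/(eK)$. It remains to make the second term nonnegative.

*A simulated run.* In iteration $j$ and for block $i\in\{1,2\}$, let $j'$ be the member of $\{j,j+1\}$ whose parity differs from that of $i$. Define $T_i'$ like $T_i$, with $U'=(u_1,\dots,u_{j'})$ in place of $U$ and with the sum restricted to $l<j'$. Answer the queries by using $T_i'$ in place of $T_i$. If necessary, extend the method arbitrarily to inconsistent answers.

Apart from the method's own randomness, the simulated queries of iteration $j$ depend only on $u_1,\dots,u_j$. Likewise, the simulated output depends only on $u_1,\dots,u_{t+1}$.

Let $\perp$ denote the component orthogonal to the columns of $U'$. We claim that the simulated answer to $(y,\tau)$ is correct if
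$$|u_l^Ty|\le\kappa\|y_\perp\|\qquad\text{for all }l>j'.\tag{27}$$
Let $z$ solve (25) for $T_i'$, and put $a=a^{U'}(z)$. Then $z_\perp=2y_\perp/(1+\tau s)$. So, for $l>j'$,
$$|u_l^T(z-U'a)|\le\kappa\|z_\perp\|\le\kappa\|z-U'a\|.$$
Hence $(a,0)$ satisfies (24) for $U$, and $a^U(z)=(a,0)$. By parity, $T_i$ has no term with $l=j'$. Thus $T_i(z)=T_i'(z)$, which proves the claim.

*Randomized methods.* Take $\kappa=1/(2K)$, and let $U$ be a uniformly random orthonormal frame in $V$. A uniform unit vector $u$ in dimension $d$ satisfies
$$\Pr(|u^Ty|>\kappa\|y\|)\le2e^{-d\kappa^2/2}$$
for each fixed $y$ [1, Lemma 2.2]. Conditionally on $U'$ and the method's randomness, a simulated query is fixed. Each $u_l$ with $l>j'$ is then uniform on the unit sphere of a subspace of dimension at least $\nu-K$, orthogonal to the columns of $U'$. So (27) fails for some query with probability at most
$$4PtK\,e^{-(\nu-K)/(8K^2)}\le1/6.$$
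Outside this event, the true and simulated runs coincide.

Given $u_1,\dots,u_{t+1}$, the law of $u_K$ is symmetric. For the simulated output, the second term of (26) is therefore nonnegative with probability at least $1/2$. For the true output this probability is at least $1/3$. By averaging, the same holds for some fixed $U$.

*Deterministic methods.* Take $\kappa=0$ and any unit vector $u_1\in V$. Once the queries of iteration $j$ are made, choose $u_{j+1}\in V$ orthogonal to $u_1,\dots,u_j$ and to all queries made so far to blocks 1 and 2. After the output is given, choose the remaining vectors in the same way, and also orthogonal to $B^T\tilde\lambda-s\tilde x_2$. This is possible because $\nu\ge2Pt+K+1$. Then (27) always holds, and the second term of (26) vanishes. ∎

**Remark 4.** Take $P=1$ and $B=I_{3t+4}$, so that $G_2=3\sqrt{3t+4}$. Theorem 3 shows that every deterministic method of width one has worst-case gap at least a constant times $G_2/t^{3/2}$. This covers the method of [16] and its anchored variants. Hence such methods cannot attain the rate in (4).

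Theorems 2 and 3 combine into a sharp statement.

**Theorem 4.** There are absolute constants $c,C>0$ with the following property. Let $t\ge34$, $P\ge Ct^{18}$ and $2\le q\le\infty$, and put
$$R=\frac{G_q}{t\,(t^2\ln P)^{1/q}}.$$

(a) On every problem satisfying (A1)–(A3), the SPPCM with suitable parameters has width at most $P$. With probability at least $3/4$, it reaches $\mathrm{Gap}\le CR$ within $t$ iterations.

(b) For every method of width $P$ with $t$ iterations, there is a three-block problem satisfying (A1)–(A3) on which $\mathrm{Gap}\ge cR$ with probability at least $1/3$.

**Proof.** (a) Take $\delta=1/4$, $N=\lfloor t/34\rfloor$, $\ell=\lfloor\frac14\ln P\rfloor\ge1$ and $k=\ell N^2$. Since $\ell^4\le24e^\ell$, the width is $O(t^9\ell^4e^\ell)=O(t^9\sqrt P)$. This is at most $P$ when $C$ is large. Both $N/t$ and $k/(t^2\ln P)$ are bounded below by positive absolute constants, so (23) gives the claim.

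(b) Apply Theorem 3 with $B=I_\nu$. Then $s_\nu(B)=1$, $G_q=3\nu^{1/q}$ and $\nu=O(t^2\ln P)$. ∎

## 6. Conclusions

Solving the subproblems of Sun and Liu at many random points in each iteration improves their $O(1/t)$ bound. The spectral norm is replaced by the root mean square of about $t^2$ singular values, which gives a dimension-free $O(1/t^2)$ rate in terms of Frobenius norms. For widths $P\ge Ct^{18}$, the method is optimal up to absolute constants in every Schatten class with $q\ge2$.

Unlike the method of [16], the SPPCM needs a horizon and bounds on the distance to a solution. It returns one approximate solution, and we make no claim about the convergence of an infinite sequence. It saves rounds of resolvent evaluations at the price of much more total work, and we have not optimized its width. We claim no optimality for singular values that decay faster than $l^{-1/2}$, or in a fixed dimension.

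## 7. References

[1] Ball K., *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge University Press, 1997, pp. 1-58.

[2] Belloni A., Chernozhukov V., Wang L., *Square-root lasso: pivotal recovery of sparse signals via conic programming*, Biometrika, 98 (2011), pp. 791-806.

[3] Boţ R.I., Nguyen D.-K., *Fast Krasnosel'skii-Mann algorithm with a convergence rate of the fixed point iteration of o(1/k)*, SIAM J. Numer. Anal., 61 (2023).

[4] Bubeck S., Jiang Q., Lee Y.T., Li Y., Sidford A., *Complexity of highly parallel non-smooth convex optimization*, arXiv:1906.10655 (2019).

[5] Carmon Y., Jambulapati A., Jiang Q., Jin Y., Lee Y.T., Sidford A., Tian K., *Acceleration with a ball optimization oracle*, NeurIPS (2020).

[6] Carmon Y., Jambulapati A., Jin Y., Lee Y.T., Liu D., Sidford A., Tian K., *ReSQueing parallel and private stochastic convex optimization*, arXiv:2301.00457 (2023).

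[7] Chen K., Sun D., Yuan Y., Zhang G., Zhao X., *ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound*, arXiv:2608.16610 (2026).

[8] Duchi J.C., Bartlett P.L., Wainwright M.J., *Randomized smoothing for stochastic optimization*, SIAM J. Optim., 22 (2012), pp. 674-701.

[9] He B.S., *Parallel splitting augmented Lagrangian methods for monotone structured variational inequalities*, Comput. Optim. Appl., 42 (2009), pp. 195-212.

[10] Jiang R., Yoon T., *Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems*, arXiv:2609.30212 (2026).

[11] Karmarkar I., O'Carroll L., Sidford A., *Solving matrix games with near-optimal matvec complexity*, arXiv:2601.02347 (2026).

[12] Lieder F., *On the convergence rate of the Halpern-iteration*, Optim. Lett., 15 (2021), pp. 405-418.

[13] Nemirovski A., *On parallel complexity of nonsmooth convex optimization*, J. Complexity, 10 (1994), pp. 451-463.

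[14] Ouyang Y., Xu Y., *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program., 185 (2021), pp. 1-35.

[15] Sun D., Yuan Y., Zhang G., Zhao X., *Accelerating preconditioned ADMM via degenerate proximal point mappings*, arXiv:2403.18618 (2024).

[16] Sun M., Liu J., *A parallel descent-like prediction-correction method for structured variational inequalities with three blocks*, Journal of Information and Computing Science, 10(2) (2015), pp. 90-97.

[17] Woodworth B., Srebro N., *Tight complexity bounds for optimizing composite objectives*, NeurIPS (2016).

[18] Woodworth B., Wang J., Smith A., McMahan B., Srebro N., *Graph oracle models, lower bounds, and gaps for parallel stochastic optimization*, arXiv:1805.10222 (2018).

[19] Zhang H., Wu W., Zhang C., Fang C., Li H., Lin Z., *Matching higher-order oracle complexity for smooth monotone variational inequalities*, arXiv:2609.13462 (2026).

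[20] Zhang X., Chen L., Pan L., Liu C., Yang J., Zhang J., *Optimal high-order methods for solving monotone variational inequalities*, arXiv:2609.23557 (2026).
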